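# Comparing robust mean–variance portfolios without extreme value theory: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The main theorem of Kim, Fabozzi, Cheridito and Fox (2014) is false as stated.
- With four moments, its comparison holds at thresholds of order $J^{-1/2}$ below the mean of the sample objective, where $J$ is the sample size.
- It holds at fixed thresholds slightly below that mean if the favored return is sub-Gaussian.
- No weaker condition on the favored return suffices against all competitors.

*JEL classification:* G11, C61

*Keywords:* Robust portfolio; Higher moments; Mean–variance framework; Tail bounds

## Abstract

Kim, Fabozzi, Cheridito and Fox (2014) compare two portfolios with equal mean and variance. They claim that, in large samples, the one with higher skewness and lower kurtosis is more likely to keep its worst-case sample objective above any fixed threshold below the population objective. We show that this claim is false, and we give a short, elementary proof of a corrected version. With four moments, the comparison holds for thresholds that approach the population objective at the central limit rate. If the favored return is sub-Gaussian, it also holds for fixed thresholds sufficiently close to that objective. The simplification comes from the fact that the size of the uncertainty set cancels from the comparison.

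## 1. Introduction

Investors usually like positive skewness and dislike kurtosis, but neither appears in the Markowitz objective. Kim et al. (2014) proposed accounting for both by optimizing against the worst of several sample estimates.

To describe their model, let $r\in\mathbb R^n$ be a return vector with finite fourth moments. Draw independent copies $r_{i,j}$ for $1\le i\le I$ and $1\le j\le J$, where $J\ge2$. Write $\hat\mu_i$ and $\hat\Sigma_i$ for the mean and the unbiased covariance matrix of the $i$-th sample. Given a risk aversion $\beta>0$ and a convex set $C$ of portfolios, the robust problem is

$$\max_{w\in C}f(w),\qquad f(w)=\min_{1\le i\le I}f_i(w),\qquad f_i(w)=\hat\mu_i'w-\beta w'\hat\Sigma_iw. \tag{1}$$

Their main result, Theorem 2.3 of that paper, concerns portfolios $w^1,w^2\in C$ satisfying the following hypothesis.

**(H)** The two returns have the same mean $\mu$ and variance $\sigma^2$. Their third and fourth central moments satisfy $\mu_3(w^1)\ge\mu_3(w^2)$ and $\mu_4(w^1)\le\mu_4(w^2)$, with at least one inequality strict.

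Put $\mu_f=\mu-\beta\sigma^2$. This is the common mean of the $f_i(w^k)$, although the original statement prints $f$ for $f_i$. The theorem asserts, first, that $\mathbb P[f(w^k)\ge\mu_f]\to0$ as $I,J\to\infty$. It asserts, second, that for each $y<\mu_f$ and all large $I,J$,

$$\mathbb P[f(w^1)\ge y]>\mathbb P[f(w^2)\ge y]. \tag{2}$$

**The second assertion is false, so the theorem cannot be proved at its stated strength.** Let $w^1$ and $w^2$ each hold a single asset. Let the first return be standard normal, and let the second take the values $-2,0,2$ with probabilities $1/8,3/4,1/8$. Both have mean 0, variance 1 and third moment 0. Their fourth moments are 3 and 4, so (H) holds. Every sample from the second asset has mean at least $-2$ and variance at most 8, whereas a normal sample mean is unbounded below. Hence, for $y=-2-8\beta<\mu_f$ and all $I,J$,

$$\mathbb P[f(w^1)\ge y]<1=\mathbb P[f(w^2)\ge y].$$

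Section 3 gives a pair for which (2) is eventually reversed at every $y<\mu_f$.

The published argument replaces $f_i$ by a normal variable, applies a Gumbel limit to the minimum, and compares the resulting approximations without bounding their errors. A fixed $y$, however, lies so far in the tail that the central limit theorem (CLT) says only that both probabilities $\mathbb P[f_i(w^k)<y]$ tend to zero. We know of no earlier correction or alternative proof.

The aim of this note is to prove a corrected theorem by simpler means. Under (H) alone, we prove the first assertion in full, and we prove (2) when $\mu_f-y$ is of order $J^{-1/2}$. If the return of $w^1$ is sub-Gaussian, we prove (2) for every fixed $y<\mu_f$ close enough to $\mu_f$. We then show that neither restriction in this last result can be dropped. The probabilistic tools are the classical CLT, the law of large numbers, Slutsky's theorem and Markov's inequality.

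## 2. Models and theories

Fix a portfolio $w$ whose return has mean $\mu$, variance $\sigma^2>0$ and central moments $\mu_3,\mu_4$. Let $\xi_j=w'r_{1,j}-\mu$, and let $\bar\xi$ and $S^2$ be the mean and unbiased variance of $\xi_1,\dots,\xi_J$. The return is called *sub-Gaussian* if $\mathbb E\exp(\varepsilon\xi_1^2)<\infty$ for some $\varepsilon>0$. Bounded returns and normal returns are examples. Throughout, $Z$ is standard normal.

Define the shortfall of one sample and its tail probability by

$$D_J=\mu_f-f_1(w)=\beta(S^2-\sigma^2)-\bar\xi,\qquad p_J(x)=\mathbb P[D_J>x].$$

Since the $I$ samples are independent,

$$\mathbb P[f(w)\ge\mu_f-x]=\bigl(1-p_J(x)\bigr)^I. \tag{3}$$

Write $p_J^{(k)}$ for the tail probability belonging to $w^k$. By (3), **for every $I\ge1$, inequality (2) at $y=\mu_f-x$ is equivalent to $p_J^{(1)}(x)<p_J^{(2)}(x)$.** We therefore need to study only one sample.

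Put

$$Y_j=\beta(\xi_j^2-\sigma^2)-\xi_j,\qquad T_J=\sum_{j=1}^JY_j-\beta J\bar\xi^{\,2}.$$

The $Y_j$ are i.i.d. with mean zero and standard deviation $\eta$, where

$$\eta^2=\sigma^2-2\beta\mu_3+\beta^2(\mu_4-\sigma^4). \tag{4}$$

The identity $(J-1)S^2=\sum_j\xi_j^2-J\bar\xi^{\,2}$ gives

$$JD_J=T_J+\beta S^2,\qquad (J-1)D_J=T_J+\beta\sigma^2+\bar\xi. \tag{5}$$

We begin with the limit law of $D_J$. The normal limit, the linearization behind it and formula (4) appear in Kim et al. (2014). We reprove the limit and add the degenerate case.

**Theorem 2.1.** *As $J\to\infty$, both $T_J/\sqrt J$ and $\sqrt J\,D_J$ converge in distribution to $\eta Z$. If $\eta=0$, then $JD_J\xrightarrow{d}\beta\sigma^2(1-Z^2)$.*

**Proof.** The CLT gives $J^{-1/2}\sum_jY_j\xrightarrow{d}\eta Z$ and $J\bar\xi^{\,2}\xrightarrow{d}\sigma^2Z^2$. The law of large numbers gives $S^2\to\sigma^2$ in probability. If $\eta=0$, all $Y_j$ vanish almost surely. Each claim now follows from the definition of $T_J$, the first identity in (5) and Slutsky's theorem. ∎

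This is all that is needed under (H) alone. For fixed thresholds we also use two tail bounds. The upper bound follows the exponential method of Chernoff (1952). The lower bound adapts the device of applying the CLT to independent blocks, as in de Acosta (1983).

**Theorem 2.2.**

*(i) If the return is sub-Gaussian and $a>\eta$, there are $M,\delta>0$ such that*

$$p_J(x)\le Me^{-Jx^2/(2a^2)}\qquad\text{for }0<x\le\delta,\ J\ge2.$$

*(ii) If $0<b<\eta$, there are $c,\delta,J_0>0$ such that*

$$p_J(x)\ge c\,e^{-Jx^2/(2b^2)}\qquad\text{for }0<x\le\delta,\ J\ge J_0.$$

**Proof.** (i) Since $\bar\xi-\beta J\bar\xi^{\,2}\le1/(4\beta)$, the second identity in (5) yields

$$(J-1)D_J\le\sum_jY_j+d,\qquad d=\beta\sigma^2+\frac1{4\beta}.$$

The function $\mathbb Ee^{\lambda Y_1}$ is finite near $\lambda=0$, so it equals $1+\eta^2\lambda^2/2+o(\lambda^2)$. It is therefore at most $e^{a^2\lambda^2/2}$ on some interval $[0,\lambda_0]$ with $\lambda_0>0$. For $0<x\le\delta:=a^2\lambda_0$, Markov's inequality with $\lambda=x/a^2$ gives

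$$p_J(x)\le e^{-\lambda((J-1)x-d)+Ja^2\lambda^2/2}\le e^{\lambda_0(\delta+d)}\,e^{-Jx^2/(2a^2)}.$$

(ii) Since $\log\mathbb P[\eta Z>s]\sim-s^2/(2\eta^2)$ as $s\to\infty$, we can fix $s>0$ with $\mathbb P[\eta Z>s]>c:=e^{-s^2/(2b^2)}$. By Theorem 2.1, there is an integer $m_0\ge2$ such that

$$\mathbb P\bigl[T_m>s\sqrt{m+1}\bigr]\ge c\qquad\text{for all }m\ge m_0.$$

Let $J\ge J_0:=2m_0$ and $0<x\le\delta:=s/\sqrt{2m_0}$. Then $q:=\lceil Jx^2/s^2\rceil\le J/m_0$. Split the sample into $q$ blocks whose sizes differ by at most one. Each size $m_\ell$ satisfies $m_\ell\ge m_0$ and $m_\ell+1>J/q$.

Let $\bar\xi_{(\ell)}$ and $T_{(\ell)}$ be the statistics $\bar\xi$ and $T$ computed from block $\ell$. Convexity gives $J\bar\xi^{\,2}\le\sum_\ell m_\ell\bar\xi_{(\ell)}^{\,2}$, so by (5),

$$JD_J\ge T_J\ge\sum_{\ell=1}^qT_{(\ell)}.$$

The blocks are independent, so with probability at least $c^q$ every $T_{(\ell)}$ exceeds $s\sqrt{J/q}$. On that event $JD_J>s\sqrt{qJ}\ge Jx$. Hence

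$$p_J(x)\ge c^q\ge c^{1+Jx^2/s^2}=c\,e^{-Jx^2/(2b^2)}.\qquad∎$$

We can now state the corrected form of the main theorem. Part (a) contains the first assertion of Kim et al. (2014), and parts (b) and (c) replace the second.

**Theorem 2.3.** *Assume (H).*

*(a) For all large $J$, all $I\ge1$ and $k=1,2$, one has $\mathbb P[f(w^k)\ge\mu_f]\le(2/3)^I$.*

*(b) Let $0<t_1\le t_2$. For all large $J$, inequality (2) holds for every $I\ge1$ and every $y$ with*

$$t_1/\sqrt J\le\mu_f-y\le t_2/\sqrt J.$$

*(c) Suppose also that the return of $w^1$ is sub-Gaussian. Then there is $\delta>0$ such that, for each $t_1>0$ and all large $J$, inequality (2) holds for every $I\ge1$ and every $y$ with*

$$t_1/\sqrt J\le\mu_f-y\le\delta.$$

*In particular, for each fixed $y\in[\mu_f-\delta,\mu_f)$, it holds for all $I$ once $J$ is large.*

**Proof.** The strict inequality in (H) forces $\sigma>0$. Let $\eta_k$ be the value of $\eta$ for $w^k$. By (4) and (H), $0\le\eta_1<\eta_2$.

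(a) By Theorem 2.1, $\mathbb P[D_J\le0]$ tends to $1/2$ if $\eta>0$, and to $\mathbb P[Z^2\ge1]<1/2$ if $\eta=0$. Apply (3) with $x=0$.

(b) By Theorem 2.1, $p_J^{(k)}(t/\sqrt J)\to\mathbb P[\eta_kZ>t]$ for each $t>0$. These functions of $t$ are monotone and their limits are continuous on $[t_1,t_2]$, so the convergence is uniform there. On this interval the continuous function $\mathbb P[\eta_2Z>t]-\mathbb P[\eta_1Z>t]$ has a positive minimum. Thus $p_J^{(1)}(t/\sqrt J)<p_J^{(2)}(t/\sqrt J)$ throughout the interval for large $J$, and (3) gives (2).

(c) Choose $\eta_1<a<b<\eta_2$. Apply Theorem 2.2(i) to $w^1$ and Theorem 2.2(ii) to $w^2$, and take the smaller $\delta$. For $J\ge J_0$ and $0<x\le\delta$,

$$\frac{p_J^{(1)}(x)}{p_J^{(2)}(x)}\le\frac Mc\exp\left[-\frac{Jx^2}{2}\left(\frac1{a^2}-\frac1{b^2}\right)\right].$$

For a sufficiently large constant $t_2\ge t_1$, the right side is below 1 whenever $x\ge t_2/\sqrt J$. Part (b) covers the remaining $x$. ∎

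The reason for the comparison is the one Kim et al. (2014) identified: higher skewness and lower kurtosis reduce the sampling variance (4). Taking the worst of $I$ samples raises both success probabilities to the same power, which leaves their order unchanged. The same bounds also give conditions under which the robust objective actually ranks $w^1$ first.

**Corollary.** *Assume (H) and that the return of $w^1$ is sub-Gaussian. If $I,J\to\infty$ with $\log I=o(J)$, then $\mathbb P[f(w^1)>f(w^2)]\to1$.*

**Proof.** With $a,b$ as above, choose $a<\gamma<b$ and put $x=\gamma\sqrt{2(\log I)/J}$, which tends to zero. By Theorem 2.2, eventually

$$Ip_J^{(1)}(x)\le MI^{1-\gamma^2/a^2}\to0,\qquad Ip_J^{(2)}(x)\ge cI^{1-\gamma^2/b^2}\to\infty.$$

By (3), $f(w^1)\ge\mu_f-x>f(w^2)$ with probability tending to one. ∎

Related results are known in other settings. Hu (2026, Proposition 2) obtains an asymptotic variance of the form (4) for the optimal value of the ordinary sample mean–variance problem. Since $f_i(w)$ is a U-statistic, Theorem 2.2 is also a relative of the moderate deviation principles for such statistics; see Döring and Eichelsbacher (2013). Neither result is used here.

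Our last theorem shows that both restrictions in Theorem 2.3(c) are needed.

**Theorem 2.4.** *Every law with positive variance and finite fourth moment is the law of the return of $w^1$ in some pair that satisfies (H) and in which $w^2$ has a bounded return. For every such pair:*

*(i) If $y$ is sufficiently low, (2) fails for all $I,J$.*

*(ii) If the return of $w^1$ is not sub-Gaussian, then for each $y<\mu_f$ there are infinitely many $J$ at which (2) is strictly reversed for all $I$.*

**Proof.** Let $w^1,w^2$ hold one each of two independent assets, the first with the given law. Let the second return be $\mu-\sigma h$ with probability $1/(1+h^2)$ and $\mu+\sigma/h$ otherwise. It has mean $\mu$ and variance $\sigma^2$, and its third and fourth central moments are $\sigma^3(h^{-1}-h)$ and $\sigma^4(h^2-1+h^{-2})$. So (H) holds for large $h$.

(i) If the centered return of $w^2$ is bounded in absolute value by $L$, its shortfall is at most $2\beta L^2+L$. The right side of (2) then equals 1 for $y\le\mu_f-2\beta L^2-L$.

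(ii) Fix $x=\mu_f-y>0$. Theorem 2.2(i) and monotonicity in $x$ give $M,\kappa>0$ such that

$$p_J^{(2)}(x)\le Me^{-\kappa J}. \tag{6}$$

For $w^1$, let $\zeta$ be the mean of $\xi_2,\dots,\xi_J$ and put $V=\xi_1-\zeta$. Then $\bar\xi=\zeta+V/J$ and $S^2=V^2/J+(J-1)^{-1}\sum_{j\ge2}(\xi_j-\zeta)^2$. Therefore

$$D_J\ge(\beta V^2-V)/J-\zeta-\beta\sigma^2.$$

Choose $A>0$ with $\beta A^2/8>x+1+\beta\sigma^2$, and suppose that $|\xi_1|\ge A\sqrt J$ and $|\zeta|\le1$. For large $J$ we then have $|V|\ge A\sqrt J/2\ge2/\beta$. This gives $\beta V^2-V\ge\beta V^2/2\ge\beta A^2J/8$, and so $D_J>x$. Since $\zeta$ is independent of $\xi_1$ and tends to zero in probability,

$$p_J^{(1)}(x)\ge\tfrac12\,\mathbb P\bigl[|\xi_1|\ge A\sqrt J\bigr]\qquad\text{for large }J. \tag{7}$$

If $p_J^{(1)}(x)\le p_J^{(2)}(x)$ for all large $J$, then (6) and (7) give, for $0<\varepsilon<\kappa/A^2$,

$$\mathbb Ee^{\varepsilon\xi_1^2}\le\sum_{J\ge0}e^{\varepsilon A^2(J+1)}\,\mathbb P[\xi_1^2\ge A^2J]<\infty.$$

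This contradicts the assumption, and (3) completes the proof. ∎

In (7), a single extreme observation produces the whole deviation. This mechanism is familiar from the theory of heavy-tailed sums; see Nagaev (1969).

## 3. Analysis of an example

The original claim can fail at every threshold, even if all moments are finite, losses are bounded and both inequalities in (H) are strict. Let $w^1$ have return $(E-1)/10$, where $E$ is exponential with mean 1. Let $w^2$ have return $-0.4$, $0$ or $0.4$ with probabilities $1/32$, $15/16$ and $1/32$. Table 1 shows that (H) holds.

**Table 1.** Exact characteristics of the two returns.

| Portfolio | Mean | Variance | Skewness | Kurtosis | Lower endpoint |
|---|---|---|---|---|---|
| $w^1$ | 0 | 0.01 | 2 | 9 | $-0.1$ |
| $w^2$ | 0 | 0.01 | 0 | 16 | $-0.4$ |

Fix any $\beta>0$ and any $y=\mu_f-x<\mu_f$. By (6) and (7), for all large $J$,

$$p_J^{(1)}(x)\ge\tfrac12e^{-1-10A\sqrt J}>Me^{-\kappa J}\ge p_J^{(2)}(x).$$

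Thus (2) is reversed for all $I$ and all large $J$. Along $I=\lceil\exp(J^{3/4})\rceil$, identity (3) even gives

$$\mathbb P[f(w^1)\ge y]\to0,\qquad \mathbb P[f(w^2)\ge y]\to1.$$

With probability tending to one, the robust objective then prefers the portfolio with lower skewness and higher kurtosis. The cause is a rare large gain, which inflates one of the sample variances of $w^1$. Since $\log I=o(J)$ here, the tail assumption cannot be dropped from the corollary either.

## 4. Conclusions and future directions

Identity (3) reduces the comparison of two robust objectives to a comparison of two single-sample tails, so no extreme value limit is needed. Under the original assumptions, the CLT proves the first assertion of Kim et al. (2014), and it proves the second at distances of order $J^{-1/2}$ below $\mu_f$.

For fixed thresholds the second assertion is false in general. A given return law satisfies it against every competitor allowed by (H), on an interval just below $\mu_f$ that may depend on the competitor, exactly when that law is sub-Gaussian. No law with positive variance satisfies it against every such competitor at every threshold.

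Two questions are left open. One is how fast $I$ may grow with $J$ in the corollary when returns have polynomial tails. The other is how far these pairwise comparisons extend to the optimizer of (1), where competing portfolios need not share a mean and variance.
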